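# Reactive Past Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** For games in extensive form with perfect information and no chance moves, this paper studies what happens when every decision is foreseen by those who move before it. Each node knows the outcome to which each of its moves would lead. It optimizes against the reaction of its ancestors and takes the other branches of the tree as given. We call the resulting solution a Reactive Past Equilibrium (RPE). In a finite game, it is a pure sequential equilibrium, with one agent per node, of the tree played from the leaves to the root.

We prove that, for any number of players, every RPE of a finite game is weakly Pareto-optimal, and Pareto-optimal if preferences are strict. We also prove that an RPE always exists, although the reversed game has imperfect information. One that is both Pareto-optimal and individually rational can be computed in quasi-polynomial time. Weak Pareto optimality and the existence of an individually rational RPE extend to finitely branching infinite trees with continuous payoffs.

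For finite games with strict preferences, we determine the trees on which the outcome is always unique. We also show that the Perfect Prediction Equilibrium of Fourny, Reiche and Dupuy is the RPE outcome obtained when each node wants above all to be reached and rejected branches make their strongest offers.

## 1 Introduction

A finite game with perfect information always has a pure Subgame Perfect Equilibrium (SPE), found by backward induction (Kuhn 1953). Its outcome may be worse for every player than some other outcome. The familiar reason is that a player who is asked to move has no cause to reward the decisions that brought the game to her.

Newcomb's problem (Nozick 1969) suggests that predictable agents are in a different position. If a decision is foreseen, then deciding otherwise would have been foreseen too, and the past would have been different. Dupuy (2000) conjectured that agents who reason in this way reach an outcome that always exists, is unique and is Pareto-optimal. Fourny, Reiche and Dupuy (2014) constructed such an outcome for finite games with strict preferences, the Perfect Prediction Equilibrium (PPE). They describe the underlying behavior as Stackelberg competition with the past.

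### 1.1 Two ways of competing with the past

The PPE is obtained from two postulated principles for discarding outcomes. In particular, a player may not select an outcome whose anticipation would have kept the game from reaching her. This restriction can act against her interest. As we will see, it can leave her with less than she could guarantee on her own, even in a constant-sum game.

An ordinary Stackelberg leader is under no such restriction. She considers each of her moves, works out how the follower reacts, and takes the move whose consequence she likes best. If her being disposed to betray would keep the other player out, she compares his staying out with what loyalty would bring her.

This leaves open the question behind Dupuy's conjecture: *does predictability lead to efficiency when the agents keep all their moves and simply maximize their payoffs?*

There is reason for doubt. Players who can read each other's programs obtain a folk theorem, which includes inefficient outcomes (Tennenholtz 2004). If the nodes of the tree may commit publicly, one after the other, a suitable order yields efficiency with two players, but this fails with four (Arieli, Babichenko and Tennenholtz 2017).

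We show that the answer is nevertheless positive, for every number of players. What is needed is that a decision be visible to its own past and to nothing else.

### 1.2 The assumptions

We consider games that are:

- **in extensive form, with perfect information and no chance moves.** The tree is finite, except in Section 3.5.
- **played by finitely many players with commonly known payoffs.** Ties are allowed unless stated otherwise.
- **played without randomization.** As with the PPE, a prediction names one outcome. We make no claim about mixed strategies.
- **played by agents who optimize node by node.** This is the agent form of Selten (1975). In finite games it also excludes profitable joint changes by a player along any one path. It does not exclude joint changes in mutually exclusive branches, and Section 8 shows that existence would fail if it did.

### 1.3 Outline of the paper

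Section 2 presents the reasoning on examples. Section 3 defines the Reactive Past Equilibrium (RPE) and states the two main results. Every finite game has an individually rational RPE (Theorem 1). Every RPE is weakly Pareto-optimal, and Pareto-optimal under strict preferences (Theorem 2).

Existence is the harder part. Agents in different branches act without seeing each other, so Kuhn's theorem does not apply. We replace backward induction with nested ascending auctions.

Section 3 then shows that uniqueness under strict preferences is guaranteed exactly on the invertible trees considered by Dupuy, once nodes with a single move are set aside (Theorem 3). It treats the infinite horizon with continuous payoffs (Theorem 4), and identifies the PPE as a special case (Theorem 5).

Section 4 discusses the literature. The annexes contain an algorithm, the proofs, and examples that mark the limits of the results.

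## 2 A Reactive Past

### 2.1 Three running examples

**Assurance game.** Peter either stays out, with payoffs $(0,0)$, or trusts Mary. She then betrays him, $(-1,2)$, or cooperates, $(1,1)$. The SPE outcome is $(0,0)$ and the PPE outcome is $(1,1)$.

**Constant-sum game.** The tree is the same. Staying out gives $(1,1)$, and Mary chooses between $(0,2)$ and $(2,0)$. The PPE discards $(0,2)$, because Peter would stay out if he foresaw it. It ends at $(2,0)$, although Mary can guarantee herself $1$.

**Fork game.** Payoffs are listed in the order Peter, Mary, John.

| Node | Player | Moves |
|---|---|---|
| $n_0$ | Peter | $n_1$ or $n_2$ |
| $n_1$ | Mary | $o_1=(4,6,4)$ or $o_2=(1,1,1)$ |
| $n_2$ | Mary | $n_3$ or $n_4$ |
| $n_3$ | Peter | $o_3=(5,2,2)$ or $o_4=(3,5,3)$ |
| $n_4$ | John | $o_5=(6,4,5)$ or $o_6=(2,3,6)$ |

### 2.2 Forecasts and reactions

Each node has a *forecast*: the outcome that would follow if the game arrived there. A player sees the forecasts of her possible moves, and her decision makes one of them the forecast of her node. At an unreached node, the decision is a disposition.

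If she decided otherwise, her parent node would see a different forecast and might decide otherwise too, and so on up to the root. Nodes in other branches are not in her past. They see no change and do not react. She evaluates each move by the outcome that finally emerges at the root.

### 2.3 The examples solved

In the assurance game, a forecast of betrayal keeps Peter out, and a forecast of cooperation brings him in. Mary compares $(0,0)$ with $(1,1)$ and cooperates. The outcome is that of the PPE.

In the constant-sum game, Mary compares $(1,1)$ with $(2,0)$. She adopts the disposition that keeps Peter out, and obtains her guaranteed payoff.

In the fork game, the past's reaction to $n_1$ depends on the forecast of $n_2$, and conversely. The two branches have to be solved together. This fixpoint problem is the subject of the next section.

## 3 Construction of the Reactive Past Equilibrium

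### 3.1 A general definition

**Definition 1** (Game). A game is a rooted tree whose inner vertices are called nodes and whose leaves are called outcomes. The root $n_0$ is a node. Each node $n$ has a finite non-empty set $F(n)$ of children and a player $p_n$. Each player $i$ has a payoff function $u_i$ on the set $O$ of outcomes. Preferences are *strict* if every $u_i$ is injective.

We write $u_n$ for $u_{p_n}$, $T_v$ for the subtree at a vertex $v$, and $O(v)$ for its set of outcomes.

An outcome is *weakly Pareto-optimal* if no outcome is strictly better for all players. It is *Pareto-optimal* if no outcome is at least as good for all and strictly better for one. It is *individually rational* if each player gets at least her maximin payoff, in pure strategies, in the original game.

**Definition 2** (Rules and forecasts). A *rule* at a node $n$ is a map
$$\sigma_n:\prod_{c\in F(n)}O(c)\to F(n).$$
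A *forecast system* assigns to each vertex $v$ an outcome $x_v\in O(v)$, in such a way that $x_n\in\{x_c:c\in F(n)\}$ at every node $n$. It is *correct* for the rules $\sigma$ if, at every node $n$, we have $x_n=x_d$ for $d=\sigma_n((x_c)_{c\in F(n)})$.

In a finite tree, each profile of rules has exactly one correct forecast system.

**Definition 3** (Reaction of the past). Given $\sigma$ and $x$, define maps $f_v:O(v)\to O$ from the root downward. The map $f_{n_0}$ is the identity. For $c\in F(n)$ and $o\in O(c)$, let $y$ be the vector $(x_d)_{d\in F(n)}$ with its entry at $c$ replaced by $o$, and put
$$f_c(o)=f_n\big(y_{\sigma_n(y)}\big).$$

Thus $f_v(o)$ is the outcome of the game when the forecast of $v$ is changed to $o$ and the ancestors of $v$ apply their rules.

**Definition 4** (Reactive Past Equilibrium). A pair $(\sigma,x)$ is an RPE if $x$ is correct for $\sigma$ and
$$u_n\Big(f_n\big(y_{\sigma_n(y)}\big)\Big)\ \ge\ u_n\big(f_n(y_c)\big)\tag{1}$$
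for every node $n$, every $y\in\prod_{d\in F(n)}O(d)$ and every $c\in F(n)$. Its *outcome* is $x_{n_0}$.

If $f_n$ is replaced by the identity in (1), we get backward induction. The reaction of the past is therefore the only difference between the SPE and the RPE.

The definition has a standard strategic meaning. In the *reversed game*, each node is a separate agent with the payoff of its player. Each agent acts after its descendants, sees only the outcomes forwarded by its children, and forwards one of them. A leaf forwards itself. The outcome forwarded by the root is realized.

**Proposition 1.** *In a finite game, the rule profiles of RPEs are exactly the pure sequential equilibrium profiles of the reversed game. In an RPE, no player gains by changing her rules at any set of nodes lying on one path.*

Every node, reached or not, expects the outcome that actually occurs.

**Lemma 1** (Transparency). *In an RPE with outcome $z$, we have $f_v(x_v)=z$ at every vertex $v$.*

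### 3.2 The construction

Until Theorem 1, preferences are strict and the tree is finite. We write $<_i$, $\max_i$ and $\min_i$ for the order of player $i$ on $O$. A node used as a subscript stands for its player.

#### 3.2.1 Labelings and stable systems

To argue by induction, we allow a subtree to face an arbitrary past. A *labeling* of a vertex $v$ is any map $\ell:O(v)\to O$, and $\ell(o)$ is the *label* of $o$. We use the same symbol for a labeling and its restrictions.

A labeling $\ell$ of a node $n$, together with forecasts for its children, induces a labeling of each child $c$:
$$\ell_c(o)=\max\nolimits_n\Big(\{\ell(o)\}\cup\{\ell(x_d):d\in F(n),\ d\ne c\}\Big).\tag{2}$$

**Definition 5** (Stable system). A forecast system $x$ on $T_v$ is *$\ell$-stable* if $v$ is an outcome, or if both of the following hold:

- $\ell(x_v)=\max_v\{\ell(x_c):c\in F(v)\}$;
- for each child $c$, the restriction of $x$ to $T_c$ is $\ell_c$-stable.

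We call $x_v$ its *top forecast* and $\ell(x_v)$ its *value*.

By (2), the restrictions to the children have the same value as $x$. If $\ell$ is constant, every forecast system is $\ell$-stable.

**Lemma 2.** *A forecast system belongs to an RPE if and only if it is stable for the identity labeling of the root. The maps $f_v$ are then the labelings generated by (2).*

We also keep track of what the players can guarantee. For an outcome $o$, put $m_i(o,\ell)=\ell(o)$. For a node $n$, let $m_i(n,\ell)$ be the $\max_i$ of the $m_i(c,\ell)$, $c\in F(n)$, if $p_n=i$, and their $\min_i$ otherwise. This is the maximin label of player $i$ in the relabeled subtree. An $\ell$-stable system on $T_v$ is *secure* if its value is $\ge_i m_i(v,\ell)$ for every player $i$.

#### 3.2.2 Rerouting

We will let the children of a node outbid each other. The danger is a cycle. A branch that has been outbid revises its decisions and may lower its forecast. The winner then lowers its own, and the bidding starts again.

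The next lemma removes this danger. A losing branch can keep any losing forecast while all of its nodes still optimize.

**Lemma 3** (Rerouting). *Let $x$ be an $\ell$-stable system on $T_v$ with value $z$. Let $\ell'$ be a labeling of $v$ such that $\ell'(o)\in\{\ell(o),z\}$ for all $o$. Then every $y\in O(v)$ with $\ell'(y)=z$ is the top forecast of some $\ell'$-stable system on $T_v$.*

We only apply the case $\ell'=\ell$. The more general form is what makes the induction work.

#### 3.2.3 The auction at a node

Fix a node $n$ with at least two children, its player $p$, and a labeling $\ell$ of $n$. Suppose that, for each child $c$ and each labeling $\lambda$ of $c$, a secure $\lambda$-stable system $S(c,\lambda)$ has been chosen. For $t\in O$, put
$$\ell^t(o)=\max\nolimits_p\{\ell(o),t\}.$$
Call an element of $O$ *acceptable* if it is $\ge_i m_i(n,\ell)$ for every $i\neq p$.

Consider *bids* $y_c\in O(c)$, one for each child, and a child $k$ called the *leader*. The *price* is $z=\ell(y_k)$ and the *runner-up* is $t=\max_p\{\ell(y_c):c\neq k\}$. These data form a *position* if:

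- (P1) $t\le_p z$;
- (P2) $z$ is acceptable;
- (P3) $y_k$ is the top forecast of $S(k,\ell^t)$.

The auction uses two operations.

**Opening.** Start from bids and a child $k$ such that every label on $O(k)$ is $\ge_p$ the labels of all the other bids. Make $k$ the leader, and replace its bid with the top forecast of $S(k,\ell)$. Such a start exists: let each child bid an outcome with its lowest label for $p$, and take a child whose bid has the highest label.

**Raise.** Let $c$ be a child other than the leader, and let $y$ be the top forecast of $S(c,\ell^z)$. If $\ell(y)>_p z$, then $c$ may replace its bid with $y$ and become the leader. All other bids stand.

**Lemma 4** (Auction).

1. *An opening yields a position.*
2. *A raise from data satisfying (P1) and (P2) yields a position whose price is strictly higher for $p$.*
3. *If a position admits no raise, then $T_n$ has a secure $\ell$-stable system whose value is the price.*

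**Example 1.** At the root of the fork game, the lowest bids are $o_2$ and $o_6$, so $n_2$ opens. Its own auction returns $o_4$. Against this price, $n_1$ raises to $o_1$.

The subtree of $n_2$ is now solved again, with $o_4$ and $o_6$ relabeled as $o_1$. This time it returns $o_5$, which is a raise. Node $n_1$ cannot beat it, so the outcome is $o_5=(6,4,5)$.

#### 3.2.4 The existence theorem

The price can rise only finitely often. Lemma 4 thus carries the existence of secure stable systems from the children of a node to the node itself. A tie-breaking argument then removes the assumption of strict preferences.

**Theorem 1** (Existence). *Every finite game with perfect information and no chance moves, with any number of players and with or without ties, has a Reactive Past Equilibrium whose outcome is individually rational.*

### 3.3 Pareto optimality

Efficiency holds for all equilibria, including those that the auction does not produce. It takes a strong form, in which only the players on the way to the alternative outcome are consulted.

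**Theorem 2** (Pareto optimality). *Let $z$ be the outcome of any RPE of a finite game. For every outcome $w$, some node $n$ on the path to $w$ satisfies $u_n(w)\le u_n(z)$. In particular, $z$ is weakly Pareto-optimal, and it is Pareto-optimal if preferences are strict.*

**Corollary 1.** *Every finite game, with or without ties, has an RPE whose outcome is both Pareto-optimal and individually rational.*

The reversed game is defined without reference to the payoffs. For each tree, a single procedure therefore has pure sequential equilibria for all preferences, and all of them are weakly Pareto-optimal. It uses no transfers and no moves beyond those of the original game.

### 3.4 Uniqueness

A tree is *invertible* if each node has at most one child that is a node. Centipede games are of this kind.

**Theorem 3** (Uniqueness). *Consider a finite tree in which every node has at least two children.*

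1. *If it is invertible, then for any players and any strict preferences, all RPEs have the same outcome.*
2. *Otherwise, it carries a two-player game with strict preferences and two different RPE outcomes.*

In the first case, all three properties conjectured by Dupuy hold for the RPE, and the outcome is individually rational as well.

### 3.5 Infinite horizon

Now let the tree be infinite, with every $F(n)$ finite. An outcome is a maximal path from the root, and $O(v)$ is the set of outcomes through $v$. The sets $O(v)$ generate a compact topology on $O$. Maximin payoffs are defined with suprema and infima.

Definitions 2 to 4 apply unchanged, because every node has a finite past. The rules may no longer determine the forecasts, which is why $x$ is part of the equilibrium.

**Theorem 4** (Infinite horizon). *Suppose that the tree is finitely branching and that there are finitely many players, each with a continuous payoff function. Then an individually rational RPE exists, and the outcome of every RPE is weakly Pareto-optimal.*

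This covers discounted games with bounded stage payoffs in which the players move in turn, for every discount factor below one.

### 3.6 The Perfect Prediction Equilibrium as a special case

Consider a finite game with strict preferences. We recall the PPE in the form given by the quick algorithm of Fourny, Reiche and Dupuy (2014).

Start from $c_1=n_0$ and $I_1=O$. At a node $c_k$, let $c_{k+1}$ be the child whose subtree contains the mover's best outcome in $I_k$. Let $r_k$ be her best outcome in $I_k\setminus O(c_{k+1})$, if this set is non-empty. Put
$$I_{k+1}=\{o\in I_k\cap O(c_{k+1}) : o>_{c_k}r_k\},$$
where the inequality is dropped if $r_k$ is undefined. The outcome at which this process ends is the PPE outcome.

The *presence-first* version of the game makes each node $n$ a separate player. This player ranks all outcomes in $O(n)$ above all others, and follows $u_n$ within each of these two classes.

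An RPE is *competitive* if rejected branches make their strongest offers: whenever $n$ is on the equilibrium path and its child $d$ is not, $x_d$ maximizes $f_n$ on $O(d)$ in the order of $n$.

**Theorem 5.** *The presence-first version of a finite game with strict preferences has a competitive RPE, and every competitive RPE of it has the PPE outcome of the original game. The same holds for the original preferences if*
$$r_j<_{c_k}o\quad\text{for every node }c_k,\text{ every }o\in I_k\text{ and every defined }r_j\text{ with }j<k.\tag{3}$$

The PPE is thus a Stackelberg solution for agents who would accept any outcome rather than go unreached. This explains why Mary can end below her maximin. Condition (3) holds in the assurance game and fails in the constant-sum game.

## 4 Related Work

### 4.1 Sequential commitment

That visible commitments change the play of a game goes back to Schelling (1960). Ordered conditional commitments in normal form are studied by Howard (1971) and by Harrenstein, Brandt and Fischer (2007).

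The closest work is that of Arieli, Babichenko and Tennenholtz (2017), to whom the idea of obtaining efficiency by letting later nodes commit first should be credited. Their commitments are public, optional, and made in a prescribed order. For two players with strict preferences, a depth-first order gives a unique and Pareto-optimal SPE outcome. They show that this result does not extend to four players. On invertible trees the reversed game is itself a sequential order of commitments, and we claim no priority for efficiency in that case.

On other trees, a public sequential order lets a node react to decisions in branches that exclude its own. The RPE removes these reactions, and Section 8 shows that restoring them can destroy efficiency. Without them, efficiency holds on all finite trees for any number of players. In exchange, we lose uniqueness and work with pure equilibria of the agent form. Xiong (2018) obtains efficiency by another route, in which a designer chooses from a richer class of commitment protocols.

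### 4.2 Transparent agents

Program equilibrium (Tennenholtz 2004) and conditional commitment devices (Kalai, Kalai, Lehrer and Samet 2010) let each player respond to the others' entire policies. Halpern and Pass (2018) let deviations be detected. These models make cooperation possible, but they also sustain mutual defection in the prisoner's dilemma. Kovařík, Oesterheld and Conitzer (2023) study a player who can pay to simulate another. In an RPE, prediction runs in one direction and every reaction has to be optimal. Under these two conditions, outcomes that everybody would like to leave are excluded altogether.

### 4.3 Superrationality

Fourny (2017, 2019) extends perfect prediction to normal forms and to imperfect information, building on the superrationality of Hofstadter (1983). Without ties, his Perfectly Transparent Equilibrium is unique and Pareto-optimal when it exists, but it may fail to exist.

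If one is willing to fix an order of the players, any finite normal form becomes a tree whose outcomes are the pure strategy profiles. Corollary 1 then provides an equilibrium that is Pareto-optimal among these profiles and gives each player at least her pure maximin. The result may depend on the order.

In the prisoner's dilemma, the only RPE outcome is mutual cooperation. The first mover never selects his worst outcome. The second can avoid hers by changing her decision after a defection. Theorem 2 excludes mutual defection.

### 4.4 The Backward Induction Paradox

Backward induction asks a player to reason as if her node were reached, even when the theory says that it is not (Reny 1992). The PPE avoids this by assigning no behavior to unreached nodes. The RPE does assign behavior to them, but never on the premise that they are reached. By Lemma 1, every node that is shown the correct forecasts expects the true outcome.

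## 5 Conclusion

When each decision is optimized against the reaction of its own past, a pure equilibrium exists, and no pure equilibrium leaves room for a strict improvement for all players. No outcome has to be declared impossible to obtain this. The table compares the three concepts on finite games with strict preferences.

| | SPE | PPE | RPE |
|---|---|---|---|
| The past is | fixed | a constraint | a follower |
| Existence | always | always | always |
| Pareto optimality | not always | always | in every equilibrium |
| Individual rationality | always | not always | in some equilibrium |
| Unique outcome | always | always | on invertible trees |
| Computation of one solution | polynomial | polynomial | quasi-polynomial |

We do not know whether an RPE can always be found in polynomial time.

## 6 Annex - The Algorithm

The auction may solve a large subtree many times, and these repetitions multiply along the depth of the tree. We rearrange it so that the largest subtree is solved only once. The output is a stable forecast system, from which the rules can be evaluated in polynomial time as in the proof of Lemma 2.

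**Proposition 2.** *In a game with $N$ vertices, an RPE as in Corollary 1 can be computed with $N^{O(\log N)}$ elementary operations.*

*Proof.* Break ties as in the proof of Theorem 1. We compute $S(n,\ell)$ recursively and deterministically. Leaves and nodes with one child are immediate.

Otherwise, let $h$ be a child with the largest subtree, and call the other children *light*. Each light child starts with a bid of lowest label for $p$. Let $\theta$ be the highest of these labels, and put
$$Y=\{y\in O(h):\ \ell(y)<_p\theta\ \text{ or }\ \ell(y)\text{ is acceptable}\}.$$

For each $y\in Y$, run a *trial* in which the bid of $h$ is frozen at $y$. If $\ell(y)<_p\theta$, open with a light child that attains $\theta$. Otherwise, make $h$ the leader, so that (P1) and (P2) hold. Then let light children raise for as long as they can.

Call the trial *lost* if it ends with a light leader. By Lemma 4, a lost trial ends in a position, and its price is $>_p\ell(y)$. No trial calls the algorithm on $h$. There are two cases.

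*No trial is lost.* Then all labels on $O(h)$ are $\ge_p\theta$. Open with $h$, which takes one call. Its bid has an acceptable label, so it lies in $Y$. The corresponding trial was not lost, so no light child can raise.

*Some trial is lost.* Take the final position of a lost trial with the highest price $z^*$, and compute $S(h,\ell^{z^*})$. If $h$ cannot raise, no child can. Otherwise, let $h$ raise to $y$. Then $\ell(y)$ is acceptable, so $y\in Y$. Since $\ell(y)>_p z^*$, the trial for $y$ was not lost. Whether a child can raise depends only on the price, so no light child can raise now.

In both cases we reach a position that admits no raise. The proofs of Lemmas 3 and 4 turn it into $S(n,\ell)$ in polynomial time.

There are at most $N$ trials, each with at most one opening and $N$ prices. A call at $n$ therefore makes one call at $h$ and at most $2N^2$ calls at each light child. A light subtree has at most half the vertices of $T_n$, so any path enters at most $\log_2N$ light children. The total number of calls is at most $N(2N^2)^{\log_2N}$, and each does polynomial work of its own. □

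## 7 Annex - Proofs

*Proof (Proposition 1).* We use sequential equilibrium in the sense of Kreps and Wilson (1982). Fix a pure profile $\sigma$ of the reversed game, with correct forecasts $x$, and fix a node $n$.

The agents outside $T_n$ who act before $n$ have subtrees disjoint from $T_n$. Under any completely mixed behavior profile, their actions are independent of what $n$ observes. Every consistent belief of $n$ therefore gives probability one to their having followed $\sigma$. Hence choosing $c$ after observing $y$ leads to $f_n(y_c)$, and sequential rationality is exactly (1). Consistent beliefs exist for every profile, which proves the first claim.

Now let a player change her rules at several nodes of one path, and let $n$ be the highest of them. All rules outside $T_n$ are unchanged. The outcome is therefore $f_n(y_c)$, where $y$ is what $n$ now observes and $c$ is its new choice. By (1), restoring $\sigma_n$ does not lower her payoff. Repeating this restores all her rules. □

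*Proof (Lemma 1).* The claim holds at the root. Since $x$ is correct, Definition 3 gives $f_c(x_c)=f_n(x_n)$ for each $c\in F(n)$. This argument also applies to infinite trees. □

*Proof (Lemma 2).* In an RPE with strict preferences, (1) says that
$$f_n\big(y_{\sigma_n(y)}\big)=\max\nolimits_n\{f_n(y_c):c\in F(n)\}$$
for every $y$. Thus $f_c$ is obtained from $f_n$ by (2). Taking $y=(x_c)_c$ gives the first condition of Definition 5 at every node.

Conversely, let $x$ be stable for the identity, and let $\ell_v$ be the labelings generated by (2). Let $\sigma_n(y)$ be a child $c$ that maximizes $\ell_n(y_c)$ for $p_n$. When $y=(x_c)_c$, choose the child with $x_c=x_n$, which stability allows. Then $x$ is correct. Induction from the root gives $f_v=\ell_v$, so (1) holds. □

*Proof (Lemma 3).* We use induction on $T_v$. The case of an outcome is trivial.

Let $v$ be a node. Put $y_c=y$ for the child whose subtree contains $y$, and $y_c=x_c$ for the other children. For every child $c$,
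$$\ell(x_c)\le_v z\qquad\text{and}\qquad\ell'(y_c)\in\{\ell(x_c),z\}.$$
Since $\ell'(y)=z$, the maximum of the $\ell'(y_c)$ is $z$.

Let $\ell_c$ be induced through (2) by $\ell$ and $(x_d)_d$, and let $\ell'_c$ be induced by $\ell'$ and $(y_d)_d$. We have just shown that $\ell'_c(y_c)=z$. We claim that $\ell'_c(o)\in\{\ell_c(o),z\}$ for all $o\in O(c)$.

The list whose maximum is $\ell'_c(o)$ arises from the list for $\ell_c(o)$ by replacing some entries with $z$. In both lists, the entries that come from siblings are $\le_v z$. There are three cases.

- If no entry has changed, the two maxima agree.
- If $\ell'(o)>_v z$, then $\ell'(o)=\ell(o)$, and this entry is the maximum of both lists.
- Otherwise, the new list contains $z$ and nothing better, so its maximum is $z$.

This proves the claim. The restriction of $x$ to $T_c$ is $\ell_c$-stable with value $z$. By induction, $T_c$ has an $\ell'_c$-stable system with top forecast $y_c$. These systems, together with the forecast $y$ at $v$, form an $\ell'$-stable system. □

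*Proof (Lemma 4).* The quantity $m_i(c,\cdot)$ is monotone in the labels, and it commutes with taking the $\min_i$ of all labels with a constant. We have $\ell^t(o)\ge_p\ell(o)$, and $\ell^t(o)\ge_i\min_i\{\ell(o),t\}$ for every $i$. Hence
$$m_p(c,\ell^t)\ge_p m_p(c,\ell),\qquad m_i(c,\ell^t)\ge_i\min\nolimits_i\{m_i(c,\ell),t\}.\tag{4}$$
Also, $m_i(c,\ell)\ge_i m_i(n,\ell)$ for every child $c$ and every $i\ne p$.

1. After an opening, all labels on $O(k)$ are $\ge_p t$. This gives (P1). It also gives $\ell^t=\ell$ on $O(k)$, hence (P3). The price is the value of the secure system $S(k,\ell)$, which gives (P2).

2. Suppose that $c$ raises to $y$ at price $z$. The old leader's bid stands, so by (P1) the new runner-up is exactly $z$. Thus (P1) and (P3) hold after the raise. The new price $\ell(y)=\ell^z(y)$ is the value of $S(c,\ell^z)$. For $i\neq p$, security and (4) give
$$\ell(y)\ \ge_i\ \min\nolimits_i\{m_i(c,\ell),z\}\ \ge_i\ m_i(n,\ell),$$
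because $z$ is acceptable. This is (P2).

3. Use the bids as the forecasts of the children, and $y_k$ as the forecast of $n$. By (P1), the first condition of Definition 5 holds. Formula (2) gives $\ell_k=\ell^t$, and $\ell_c=\ell^z$ for $c\ne k$.

   On $T_k$, use $S(k,\ell^t)$, whose top forecast is $y_k$ by (P3). For $c\neq k$, the system $S(c,\ell^z)$ has value $z$, since $c$ cannot raise. Moreover, $\ell^z(y_c)=z$ by (P1). Lemma 3 gives an $\ell^z$-stable system on $T_c$ with top forecast $y_c$. Together, these form an $\ell$-stable system on $T_n$ with value $z$.

   The security inequality holds for $i\ne p$ by (P2). For each child $c$, the price $z$ is the value of a secure system for $\ell^t$ or $\ell^z$. By (4), $z\ge_p m_p(c,\ell)$ for every $c$, and so $z\ge_p m_p(n,\ell)$. □

*Proof (Theorem 1).* Suppose first that preferences are strict. We show by induction on $T_v$ that every labeling of $v$ has a secure stable system. For an outcome, this is trivial. A node with one child inherits the system of that child. At any other node, open the auction and perform raises for as long as possible. The price increases strictly within the finite set $O$, so the process stops, and Lemma 4 gives the system.

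Apply this to the identity labeling of the root. Lemma 2 gives an RPE. By backward induction, the maximin payoff of $i$ is $u_i(m_i(n_0,\mathrm{id}))$, so security is individual rationality.

If there are ties, let each player $i$ compare outcomes first by $u_i$, then by $\sum_j u_j$, and then by a fixed numbering. These orders are strict, and $u_i$ is non-decreasing along the order of $i$. An RPE for them therefore satisfies (1) for the original payoffs. Since $u_i$ commutes with $\max_i$ and $\min_i$, individual rationality is preserved too. □

*Proof (Theorem 2).* We prove the following statement, which does not require the tree to be finite.

(∗) *If $w\in O(v)$ and $u_n(w)>u_n(z)$ at every node $n$ strictly above $v$, then $f_v(w)=w$.*

We descend along the path to $v$. At the root, $f_{n_0}(w)=w$. Suppose that $f_n(w)=w$, and let $c$ be the next vertex on the path. By (1) at the correct forecasts and by Lemma 1,
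$$u_n(f_n(x_d))\le u_n(f_n(x_n))=u_n(z)\qquad\text{for all }d\in F(n).$$
Let $y$ be $(x_d)_d$ with its entry at $c$ replaced by $w$. At $y$, the move $c$ yields $u_n(w)>u_n(z)$, and every other move yields at most $u_n(z)$. By (1), $\sigma_n(y)=c$, so $f_c(w)=f_n(w)=w$. This proves (∗).

Suppose now that every node on the path to an outcome $w$ strictly prefers $w$ to $z$. Apply (∗) with $v=w$. With Lemma 1, it gives $w=f_w(x_w)=z$, a contradiction.

Weak Pareto optimality follows. Under strict preferences, it coincides with Pareto optimality. □

*Proof (Corollary 1).* Take the RPE built in the proof of Theorem 1 for the tie-broken orders, with outcome $z$. If $w$ Pareto-dominates $z$, its payoff sum is strictly larger. Every player then ranks $w$ above $z$ in the tie-broken order. This contradicts Theorem 2 for these orders. □

*Proof (Theorem 3).*

1. The nodes form a single path, and all siblings of a node are outcomes, whose forecasts are fixed. By Lemma 2, formula (2) determines $f_n$ at every node, independently of the equilibrium. At the last node $n$, Lemma 1 and stability give $z=\max_n\{f_n(o):o\in F(n)\}$.

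2. Some node has two children that are nodes. Hence there are two distinct nodes $q$ and $q'$ all of whose children are outcomes. Choose $a\in F(q)$ and $b\in F(q')$, and call all other outcomes *poor*. Mary plays at $q$ only, and ranks $b$ first and $a$ second. Peter plays everywhere else, and ranks $a$ first and $b$ second.

   Fix $w\in\{a,b\}$. Let the nodes on the path to $w$ forecast $w$, and let all other nodes forecast poor outcomes. This is possible because $q$ and $q'$ each have a poor child. Along the path to $w$, all siblings have poor forecasts. By (2), the labelings on this path fix $w$ and send poor outcomes to poor outcomes. The first condition of Definition 5 therefore holds on the path.

   Let $d$ be a node off the path whose parent is on it. This parent belongs to Peter. If $w=a$, the labeling of $d$ is constantly $a$, so the system on $T_d$ is stable.

   If $w=b$, the labeling of $d$ sends every poor outcome to $b$. The same holds at every node of $T_d$, since within $T_d$ the siblings of a node have poor forecasts. At a node of $T_d$ other than $q$, the forecasts of all children thus have label $b$. At $q$, if it lies in $T_d$, the chosen forecast has label $b$, which is Mary's best. The system on $T_d$ is again stable.

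   By Lemma 2, both $a$ and $b$ are RPE outcomes. □

*Proof (Theorem 4).* *Optimality.* Suppose that all players strictly prefer some outcome to $z$. By continuity, there is a vertex $v$ such that all players strictly prefer every element of $O(v)$ to $z$. Statement (∗) with $w=x_v$ gives $f_v(x_v)=x_v\neq z$. This contradicts Lemma 1.

*Existence.* For $k\ge1$, let $G^k$ be the finite game in which each node at depth $k$ is replaced by one outcome passing through it. Let $\rho^k(o)$ be the outcome of $G^k$ that agrees with $o$ up to depth $k$. By Theorem 1, $G^k$ has an individually rational RPE $(\sigma^k,x^k)$. Let $f^k_v$ be its reaction maps.

Fix a free ultrafilter on the positive integers. "For most $k$" means for all $k$ in some member of the ultrafilter, and limits are taken along it.

Each node $n$ has a unique child $s(n)$ such that $x^k_n=x^k_{s(n)}$ for most $k$. Let $x_v$ be the outcome that passes through $v$ and follows $s$ from there on. Then $x$ is a forecast system, and $x_v^k\to x_v$.

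Next we approximate outcomes in a way that respects the forecasts. If $o=x_v$ for some $v$, take the highest such $v$ and put $\pi^k(o)=x^k_v$, which is defined for large $k$. For all other $o$, put $\pi^k(o)=\rho^k(o)$. These maps have two properties.

- For each $o$, we have $\pi^k(o)\to o$. In particular, if $o\in O(v)$, then $\pi^k(o)$ is an outcome of $G^k$ through $v$ for most $k$.
- For each $v$, we have $\pi^k(x_v)=x^k_v$ for most $k$. Indeed, $v$ is reached by finitely many steps of $s$ from the highest vertex with the same forecast.

Let $\sigma_n(y)$ be the child that equals $\sigma^k_n(\pi^k(y))$ for most $k$, where $\pi^k$ acts on each entry. By the second property, $\sigma_n((x_c)_c)=s(n)$. So $x$ is correct for $\sigma$.

We claim that, for each $v$ and each $o\in O(v)$,
$$f^k_v(\pi^k(o))=\pi^k(f_v(o))\quad\text{for most }k.\tag{5}$$
This is clear at the root. Suppose that it holds at $n$, and let $c\in F(n)$ and $o\in O(c)$. Take $y$ as in Definition 3, and put $d=\sigma_n(y)$. For most $k$, the vector $\pi^k(y)$ is $(x^k_e)_{e\in F(n)}$ with its entry at $c$ replaced by $\pi^k(o)$, and $\sigma^k_n$ maps it to $d$. Hence, for most $k$,
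$$f^k_c(\pi^k(o))=f_n^k(\pi^k(y_d))=\pi^k(f_n(y_d))=\pi^k(f_c(o)).$$
This proves (5).

Now write inequality (1) in $G^k$ at the vector $\pi^k(y)$, apply (5), and pass to the limit. By continuity, we obtain (1) for $(\sigma,x)$.

Finally, $u_i\circ\rho^k\to u_i$ uniformly, since $O$ is compact. The maximin payoffs of $G^k$ therefore converge to those of the infinite game. As $x^k_{n_0}\to x_{n_0}$, the outcome is individually rational. □

*Proof (Theorem 5).* The presence-first order of $c_k$ agrees with the original order on $I_k\subseteq O(c_k)$. It satisfies (3), because $r_j\notin O(c_k)$ for $j<k$. It thus suffices to prove the claim under (3).

Let $e$ be the PPE outcome, and let $R_k$ be the set of the defined $r_j$ with $j<k$. For labelings $f_v$ generated by (2), consider the statement

$(H_k)$: *the map $f_{c_k}$ is the identity on $I_k$ and sends $O(c_k)\setminus I_k$ into $R_k$.*

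The statement $(H_1)$ is trivial. Suppose that $(H_k)$ holds, and that the forecast of each child $d\neq c_{k+1}$ of $c_k$ maximizes $f_{c_k}$ on $O(d)$. If there is no such child, $(H_{k+1})$ is immediate.

Otherwise, let $t$ be the best label among these forecasts. By $(H_k)$ and (3), $t=r_k$ if $r_k$ is defined, and $t\in R_k$ if it is not. In both cases, $I_{k+1}$ consists of the elements of $I_k\cap O(c_{k+1})$ that are better than $t$. Since $f_{c_{k+1}}(o)=\max_{c_k}\{f_{c_k}(o),t\}$, the statement $(H_{k+1})$ follows.

*Existence.* Let every $c_k$ forecast $e$. Working downward, give each child $d\ne c_{k+1}$ of $c_k$ a forecast that maximizes $f_{c_k}$ on $O(d)$, and extend it to any forecast system on $T_d$. Then all the $(H_k)$ hold.

Since $e\in I_{k+1}$, the label $f_{c_k}(e)=e$ is better than every label in the other branches of $c_k$. So the first condition of Definition 5 holds at $c_k$, and each $f_d$ is constantly $e$. The system is stable, and Lemma 2 gives a competitive RPE with outcome $e$.

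*Uniqueness of the outcome.* Take a competitive RPE whose path contains the node $c_k$, and suppose that $(H_k)$ holds. If the path avoided $c_{k+1}$, the label of $x_{c_{k+1}}$ would be the mover's best element of $I_k$. By $(H_k)$ and (3), this is strictly better than every label in the other branches, which contradicts stability.

So the path contains $c_{k+1}$. The other children make their strongest offers, and $(H_{k+1})$ holds. By induction, the outcome is $e$. □

## 8 Annex - The Limits of the Results

### 8.1 Reactions across branches can destroy efficiency

In the fork game, let the nodes decide publicly in the order $n_1,n_3,n_4,n_2,n_0$. Each node still decides before its ancestors, but it now also sees the earlier decisions in other branches. We solve this game by backward induction.

Suppose that $n_1$ chooses $o_2$. The root then accepts whatever $n_2$ forwards. At $n_3$, choosing $o_4$ leads to $o_4$, while choosing $o_3$ lets John obtain $o_6$. Peter prefers $o_4$.

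Suppose that $n_1$ chooses $o_1$. The root then replaces $o_4$ and $o_6$ with $o_1$. At $n_3$, choosing $o_4$ leads to $o_1$. Choosing $o_3$ leaves John a choice between $o_5$ and $o_1$, and he takes $o_5$. Peter prefers $o_5$.

At $n_1$, Mary thus compares $o_4$ with $o_5$, and she chooses $o_2$. The outcome is $o_4=(3,5,3)$, which is worse for all three players than $o_1=(4,6,4)$.

### 8.2 Joint changes in exclusive branches cannot be ruled out

At the root, Peter chooses between a node of John and a node $q$ of Mary. John chooses between an outcome $a$ and a second node $q'$ of Mary. She chooses between $b$ and $c$ at $q'$, and between $d$ and $e$ at $q$. In the order Peter, Mary, John, the payoffs are
$$a=(5,3,3),\quad b=(3,5,2),\quad c=(2,2,4),\quad d=(1,1,1),\quad e=(4,4,5).$$
Consider any RPE.

If $x_q=d$, the reaction map at John's node is the identity. His rule takes $a$ over $b$, and $c$ over $a$. The outcome is $a$ or $c$. By choosing $c$ and $e$, Mary would obtain $e$, which she prefers.

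If $x_q=e$, the reaction map at John's node fixes $a$ and sends $b$ and $c$ to $e$. His rule always selects $q'$, and the outcome is $e$. By choosing $b$ and $d$, Mary would obtain $b$, which she prefers.

No RPE of this game is therefore immune to joint changes at $q$ and $q'$.

### 8.3 Not every equilibrium is individually rational

Consider a zero-sum game, and name each outcome by Mary's payoff. At the root, she takes $3$ or passes to Peter. He chooses between two of her nodes, with outcomes $\{1,4\}$ and $\{2,5\}$. Her maximin is $4$.

Let these two nodes forecast $1$ and $2$, let Peter's node forecast $1$, and let the root forecast $3$. Both forecasts seen by Peter have label $3$, so by (2) the labelings of Mary's lower nodes are constantly $3$. The system is stable and its outcome is $3$. Individual rationality in Theorem 1 can thus be required of some equilibrium, but not of all.
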